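# Convex Semi-Infinite Programming: Explicit Optimality Conditions by Cancelling Common Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth convex Semi-Infinite Programming (SIP) problems whose index set is a compact interval and whose immobility orders are finite. Kostyukova and Tchemisova derived explicit optimality conditions for such problems from an Implicit Optimality Criterion and from results of nonlinear programming. We give a short, self-contained proof of the criterion and of the explicit conditions. The constraint is divided by a polynomial that carries the zeros common to all feasible points, and the quotient satisfies the Slater condition. For constraints affine in the decision variable, the Explicit Optimality Criterion becomes the ordinary multiplier rule for the quotient, with no restriction on the active set. One normalization clause in its original statement fails in a single degenerate case, which we identify.

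**Key words:** semi-infinite programming, immobility order, Slater condition, optimality conditions

## 1 Introduction

A SIP problem asks for the minimum of a function $c(x)$, $x\in\mathbb R^n$, under infinitely many constraints $f(x,t)\le0$, $t\in T$. If the problem is convex, $T$ is compact and the Slater condition holds, optimality is characterized by multipliers attached to finitely many active indices. This goes back to John [5]. Without the Slater condition such multipliers may fail to exist.

For an interval $T$, Kostyukova, Tchemisova and Yermalinskaya [9] measured this failure by *immobility orders* and gave an algorithm that finds them. They proved an Implicit Optimality Criterion: a feasible point with finitely many active indices is optimal exactly when it solves a certain finite nonlinear program. Kostyukova and Tchemisova [6] applied nonlinear programming theory to that program. They obtained first and second order explicit conditions and, for constraints linear in $x$, the Explicit Optimality Criterion [6, Theorem 3.6].

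The purpose of this paper is to prove these results more simply. We work in the setting of [6]: the data are smooth and convex in $x$, the immobility orders are finite, and the endpoints of $T$ are not immobile (Remark 2.1 removes the last restriction). The functions $f(x,\cdot)$, with $x$ feasible, have a common polynomial factor $w\ge0$. By l'Hôpital's rule, the higher derivatives that appear in the conditions of [6] are, up to positive factors, just the values of $f/w$. Since $f/w$ satisfies the Slater condition, John's argument applies to it. We use no result from [6] or [9], and we quote no optimality theorem.

Section 2 carries out the division and proves the Implicit Optimality Criterion. Section 3 proves the explicit conditions. The Explicit Optimality Criterion (Theorem 3.4) needs only the division and Subsection 3.1. Section 4 compares the argument with earlier work, and Section 5 concludes.

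## 2 Immobility Orders, the Quotient Constraint and the Implicit Optimality Criterion

Consider the problem

$$
c(x)\to\min,\qquad \text{s.t. } f(x,t)\le0,\quad t\in T=[t_*,t^*],\tag{2.1}
$$

where $t_*<t^*$, and $c$ and $f$ are smooth on $\mathbb R^n$ and $\mathbb R^n\times T$ and convex in $x$. The feasible set $X$ is convex, and we suppose it nonempty. The active set of $x\in X$ is $T_a(x)=\{t\in T:f(x,t)=0\}$. We write $f^{(s)}=\partial^sf/\partial t^s$, and $\nabla$ always refers to $x$. The *Slater condition* holds if $f(x,\cdot)<0$ on $T$ for some $x$.

**Definition 2.1.** For $t\in T$, let $m(t)$ be the least $s\ge0$ such that $f^{(s)}(x,t)\ne0$ for some $x\in X$, and let $x(t)$ be one such feasible point. The point $t$ is *immobile* if $m(t)>0$. The set of immobile points is denoted by $T_0$.

The immobility order of [6, 9] is $q(t)=m(t)-1$. Note that $T_0\subset T_a(x)$ for every $x\in X$. The following assumptions are in force throughout.

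**Assumption 2.1.** $m(t)<\infty$ for all $t\in T$.

**Assumption 2.2.** $m(t_*)=m(t^*)=0$.

The first assumption says that the immobility orders are defined. It holds if, as in [6], $f$ is analytic in $t$ and $f(x,\cdot)\not\equiv0$ for some $x\in X$. The second is also made in [6].

By Taylor's formula, $f(x(t),\cdot)$ has no zero in a punctured neighbourhood of $t$. Compactness then shows that $T_0$ is finite. At $\tau\in T_0$ the nonpositive function $f(x(\tau),\cdot)$ has an interior zero of order exactly $m(\tau)$, so $m(\tau)$ is even. Hence the polynomial

$$
w(t)=\prod_{\tau\in T_0}(t-\tau)^{m(\tau)}
$$

is nonnegative, vanishes to order exactly $m(t)$ at each $t$, and has $w^{(m(t))}(t)>0$.

Let $\psi$ be a smooth function on $T$ with $\psi^{(s)}(t)=0$ whenever $s<m(t)$. Then

$$
\widehat\psi(t):=\frac{\psi^{(m(t))}(t)}{w^{(m(t))}(t)}\quad\text{is continuous on }T,\qquad\text{and}\quad \psi=w\widehat\psi.\tag{2.2}
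$$

Indeed, $\widehat\psi=\psi/w$ off $T_0$, and at a point of $T_0$ the value of $\widehat\psi$ is the limit of $\psi/w$, by l'Hôpital's rule.

Accordingly, put

$$
E=\{x\in\mathbb R^n: f^{(s)}(x,\tau)=0\ \text{ for }\tau\in T_0,\ s<m(\tau)\},\qquad
g(x,t)=\frac{f^{(m(t))}(x,t)}{w^{(m(t))}(t)}.
$$

By definition, $X\subset E$.

**Lemma 2.1.**

(a) *For $x\in E$, the function $g(x,\cdot)$ is continuous and $f(x,\cdot)=w\,g(x,\cdot)$. Consequently $X=\{x\in E: g(x,\cdot)\le0\}$.*

(b) *For each $t$, the function $g(\cdot,t)$ is convex on every convex subset of $E$.*

(c) *There is $\bar x\in X$ with $g(\bar x,\cdot)<0$ on $T$.*

**Proof.** (a) Apply (2.2) to $\psi=f(x,\cdot)$, and note that $w>0$ on a dense subset of $T$.

(b) On $E$, the function $g(\cdot,t)$ is the pointwise limit of the convex functions $f(\cdot,u)/w(u)$ as $u\to t$, $u\notin T_0$.

(c) The number $g(x(t),t)$ is nonzero, so it is negative by (a). Thus the open sets $\{u\in T:g(x(t),u)<0\}$, $t\in T$, cover $T$. Take a finite subcover, and let $\bar x\in X$ be the mean of the corresponding points $x(t)$. By (b), $g(\bar x,u)$ is at most the mean of the corresponding numbers $g(x(t),u)$. All of these are nonpositive and at least one is negative. ∎

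**Theorem 2.1 (Implicit Optimality Criterion).** *A point $x^0\in X$ is optimal in (2.1) if and only if it is optimal in the problem*

$$
c(x)\to\min,\qquad\text{s.t. } f^{(s)}(x,t)=0\ \ (s<m(t)),\quad f^{(m(t))}(x,t)\le0,\qquad t\in T_a(x^0).\tag{2.3}
$$

When $T_a(x^0)$ is finite, (2.3) is the nonlinear program of [6, 9].

**Proof.** The feasible set of (2.3) is $\{y\in E: g(y,\cdot)\le0\text{ on }T_a(x^0)\}$. It contains $X$, which proves the "if" part.

Conversely, suppose that it contains a point $y$ with $c(y)<c(x^0)$. Choose $\varepsilon\in(0,1)$ so small that $z=(1-\varepsilon)y+\varepsilon\bar x$ also has $c(z)<c(x^0)$. By convexity of $f$,

$$
f(z,t)\le w(t)\,\big[(1-\varepsilon)g(y,t)+\varepsilon g(\bar x,t)\big].
$$

The bracket is continuous and is negative on $T_a(x^0)$. So $f(z,\cdot)\le0$ on a relatively open set $U\supset T_a(x^0)$. On the compact set $T\setminus U$ we have $f(x^0,\cdot)<0$. Hence $(1-\delta)f(x^0,\cdot)+\delta f(z,\cdot)\le0$ on all of $T$ for small $\delta>0$. By convexity, $(1-\delta)x^0+\delta z$ is feasible in (2.1) and has smaller cost than $x^0$. ∎

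**Remark 2.1.** Assumption 2.2 only fixes a sign. Without it, take $w(t)=\prod_{\tau\in T_0}|t-\tau|^{m(\tau)}$, which is still a polynomial on $T$. Then $w^{(m(t))}(t)>0$ except at $t=t^*$ when $m(t^*)$ is odd. In that case keep the definition of $g$, and reverse the sign of $f^{(m(t^*))}(\cdot,t^*)$ in (2.3) and in the conditions of Section 3. The proofs are otherwise unchanged.

## 3 Explicit Optimality Conditions

### 3.1 Problems satisfying the Slater condition

The two statements of this subsection are classical, and the argument is essentially that of [5]. We prove them on an affine subspace, so that they can be applied to both $f$ and $g$.

Let $A=x^0+V$, where $V$ is a linear subspace of $\mathbb R^n$, and let $S$ be a compact metric space. Call $\varphi:\mathbb R^n\times S\to\mathbb R$ *admissible* if

1. each $\varphi(\cdot,s)$ is differentiable, and is convex on $A$;
2. the functions $\varphi(x,\cdot)$, $x\in A$, and $d^\top\nabla\varphi(x^0,\cdot)$, $d\in V$, are continuous;
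3. $\varphi(x^0,\cdot)\le0$.

**Lemma 3.1.** *Let $\varphi$ be admissible, and suppose that no $x\in A$ has $\varphi(x,\cdot)<0$ on $S$. Then there are points $s_1,\dots,s_k$, $k\ge1$, with $\varphi(x^0,s_j)=0$, and numbers $\gamma_j>0$, such that $\sum_j\gamma_j\nabla\varphi(x^0,s_j)\in V^\perp$.*

**Proof.** Project onto $V$ the vectors $\nabla\varphi(x^0,s)$ with $\varphi(x^0,s)=0$. The convex hull $C$ of these projections is compact, by Carathéodory's theorem. We must show that $0\in C$.

If not, strict separation gives $d\in V$ with $d^\top\nabla\varphi(x^0,s)<0$ whenever $\varphi(x^0,s)=0$. (If $C$ is empty, take $d=0$.) Then the open sets

$$
U_\eta=\{s\in S:\varphi(x^0+\eta d,s)<0\},\qquad \eta>0,
$$

cover $S$. By convexity and condition 3, they grow as $\eta$ decreases. By compactness one of them equals $S$, contrary to the hypothesis. ∎

**Theorem 3.1.** *Let $\varphi$ be admissible, and let $\varphi(\bar x,\cdot)<0$ for some $\bar x\in A$. Then $x^0$ minimizes $c$ on $\{x\in A:\varphi(x,\cdot)\le0\}$ if and only if there are finitely many points $s_j$ (possibly none) with $\varphi(x^0,s_j)=0$, and numbers $\gamma_j\ge0$, such that*

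$$
\nabla c(x^0)+\sum_j\gamma_j\nabla\varphi(x^0,s_j)\in V^\perp.\tag{3.1}
$$

**Proof.** If (3.1) holds, then $x^0$ minimizes the convex function $c+\sum_j\gamma_j\varphi(\cdot,s_j)$ on $A$. This function equals $c$ at $x^0$ and is at most $c$ at feasible points. So $x^0$ is optimal.

Conversely, let $x^0$ be optimal. Adjoin to $S$ an isolated point carrying the function $c-c(x^0)$. Lemma 3.1 gives

$$
\gamma_0\nabla c(x^0)+\sum_j\gamma_j\nabla\varphi(x^0,s_j)\in V^\perp,
$$

with $\varphi(x^0,s_j)=0$ and nonnegative coefficients that are not all zero. If $\gamma_0=0$, then taking the scalar product with $\bar x-x^0\in V$ and using convexity gives $0\le\sum_j\gamma_j\varphi(\bar x,s_j)<0$. Hence $\gamma_0>0$, and we divide by it. ∎

With $A=\mathbb R^n$, $S=T$ and $\varphi=f$, this is [6, Theorem 3.1].

### 3.2 Conditions without the Slater assumption

Fix $x^0\in X$ and finitely many points $t_1,\dots,t_p\in T_a(x^0)$, and put $m_j=m(t_j)$. For $\lambda=(\lambda_0,\lambda_{js},\mu_j)$ define

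$$
\mathcal L(x,\lambda)=\lambda_0c(x)+\sum_{j=1}^p\Big(\sum_{s<m_j}\lambda_{js}f^{(s)}(x,t_j)+\mu_jf^{(m_j)}(x,t_j)\Big).
$$

Let $\Lambda$ be the set of all $\lambda\ne0$ such that

$$
\nabla\mathcal L(x^0,\lambda)=0,\qquad\lambda_0\ge0,\qquad\mu_j\ge0,\qquad\mu_jf^{(m_j)}(x^0,t_j)=0\quad(j=1,\dots,p).
$$

Let $\mathcal K$ be the cone of all $\xi$ such that $\xi^\top\nabla c(x^0)\le0$ and, for every $j$,

$$
\xi^\top\nabla f^{(s)}(x^0,t_j)=0\quad(s<m_j),\qquad
\xi^\top\nabla f^{(m_j)}(x^0,t_j)\le0\quad\text{if } f^{(m_j)}(x^0,t_j)=0.
$$

Ordinary multipliers are a special case. Suppose that $\lambda_0,\gamma_1,\dots,\gamma_p\ge0$ are not all zero and

$$
\lambda_0\nabla c(x^0)+\sum_j\gamma_j\nabla f(x^0,t_j)=0.\tag{3.2}
$$

Use $\gamma_j$ as $\lambda_{j0}$ if $m_j>0$ and as $\mu_j$ if $m_j=0$, and set the remaining $\lambda_{js}$ and $\mu_j$ to zero. The result is a vector $\lambda\in\Lambda$ for which $\mathcal L(\cdot,\lambda)=\lambda_0c+\sum_j\gamma_jf(\cdot,t_j)$ is convex.

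#### 3.2.1 Necessary conditions

**Theorem 3.2.** *Let $x^0\in X$ and $T_a(x^0)=\{t_1,\dots,t_p\}$. If $x^0$ is optimal in (2.1), then there is $\lambda\in\Lambda$ with $\|\lambda\|=1$ and $\nabla^2\mathcal L(x^0,\lambda)$ positive semidefinite. If the Slater condition fails, such a $\lambda$ exists whether or not $x^0$ is optimal.*

**Proof.** Take $A=\mathbb R^n$ and $\varphi=f$. If the Slater condition holds and $x^0$ is optimal, Theorem 3.1 gives (3.2) with $\lambda_0=1$. If the Slater condition fails, Lemma 3.1 gives (3.2) with $\lambda_0=0$. Normalize the resulting $\lambda$. ∎

**Remark 3.1.** In [6, Theorem 3.3], $\Lambda_r$ denotes the set of $\lambda\in\Lambda$ for which $P\,\nabla^2\mathcal L(x^0,\lambda)P$ has at most $r$ negative eigenvalues, for a certain orthogonal projector $P$ and integer $r\ge0$. That theorem asserts that, at a local minimizer with finite active set, $\Lambda_r\neq\emptyset$ and

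$$
\max_{\lambda\in\Lambda_r,\ \|\lambda\|=1}\xi^\top\nabla^2\mathcal L(x^0,\lambda)\xi\ge0\qquad\text{for all }\xi\in\mathcal K.
$$

Local minimizers of (2.1) are global, and the multiplier of Theorem 3.2 lies in $\Lambda_r$ for every $P$ and $r$. Both assertions follow. The last sentence of Theorem 3.2 also shows that, when the Slater condition fails, these conditions cannot distinguish optimal from nonoptimal points.

#### 3.2.2 Sufficient conditions

**Theorem 3.3.** *Let $x^0\in X$, and let $t_1,\dots,t_p$ be any points of $T_a(x^0)$.*

(A) *If some $\lambda\in\Lambda$ has $\lambda_0>0$, then $x^0$ is optimal in (2.1).*

(B) *If for each $\xi\in\mathcal K\setminus\{0\}$ some $\lambda\in\Lambda$ has $\xi^\top\nabla^2\mathcal L(x^0,\lambda)\xi>0$, then $x^0$ is the unique optimal solution of (2.1).*

**Proof.** Let $x\in X$ and $\xi=x-x^0$. The segment $[x^0,x]$ lies in $X$. On it, by Lemma 2.1(a), $f^{(s)}(\cdot,t_j)=0$ for $s<m_j$ and $f^{(m_j)}(\cdot,t_j)\le0$. Hence, for $\lambda\in\Lambda$ and $\eta\in[0,1]$,

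$$
\ell(\eta):=\mathcal L(x^0+\eta\xi,\lambda)-\mathcal L(x^0,\lambda)\le\lambda_0\big(c(x^0+\eta\xi)-c(x^0)\big)\le\eta\lambda_0\big(c(x)-c(x^0)\big).
$$

Also $\ell(0)=\ell'(0)=0$.

In case (A), divide by $\eta$ and let $\eta\downarrow0$ to get $c(x)\ge c(x^0)$.

In case (B), suppose that $x\ne x^0$ and $c(x)\le c(x^0)$. Differentiating $c$ and the constraints along the segment at $x^0$ shows that $\xi\in\mathcal K\setminus\{0\}$. For every $\lambda\in\Lambda$ we have $\ell\le0$ on $[0,1]$. Therefore $\xi^\top\nabla^2\mathcal L(x^0,\lambda)\xi=\ell''(0)\le0$, a contradiction. ∎

This contains [6, Theorems 3.4 and 3.5]. The first order hypothesis there is (3.2) with $\lambda_0>0$, and the second order hypothesis implies that of (B).

### 3.3 Optimality criterion for problems with linear constraints

**Theorem 3.4 (Explicit Optimality Criterion).** *Suppose that $f$ is affine in $x$ or, more generally, that $f^{(s)}(\cdot,\tau)$ is affine for all $\tau\in T_0$ and $s<m(\tau)$. A point $x^0\in X$ is optimal in (2.1) if and only if there are points $t_1,\dots,t_p\in T_a(x^0)$, $p\ge0$, and numbers $\lambda_{js}\in\mathbb R$, $\mu_j\ge0$ such that, with $m_j=m(t_j)$,*

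$$
\begin{gathered}
\nabla c(x^0)+\sum_{j=1}^p\Big(\sum_{s<m_j}\lambda_{js}\nabla f^{(s)}(x^0,t_j)+\mu_j\nabla f^{(m_j)}(x^0,t_j)\Big)=0,\\
\mu_jf^{(m_j)}(x^0,t_j)=0,\qquad j=1,\dots,p.
\end{gathered}\tag{3.3}
$$

**Proof.** Sufficiency is Theorem 3.3(A), or equally the "if" part of Theorem 3.1 for the function $g$ below. Let $x^0$ be optimal. By hypothesis $E$ is an affine subspace $x^0+V$, with

$$
V^\perp=\operatorname{span}\{\nabla f^{(s)}(x^0,\tau):\tau\in T_0,\ s<m(\tau)\}.
$$

For $d\in V$, (2.2) applies to $\psi=d^\top\nabla f(x^0,\cdot)$, so $d^\top\nabla g(x^0,\cdot)=\widehat\psi$ is continuous. Together with Lemma 2.1, this shows that Theorem 3.1 applies with $A=E$, $S=T$ and $\varphi=g$, and that the feasible set there is $X$. Thus

$$
\nabla c(x^0)+\sum_j\gamma_j\nabla g(x^0,t_j)\in V^\perp,\qquad\gamma_j\ge0,\quad g(x^0,t_j)=0.
$$

The points $t_j$ are active because $f(x^0,\cdot)=w\,g(x^0,\cdot)$. Put $\mu_j=\gamma_j/w^{(m_j)}(t_j)$, and add any missing points of $T_0$ to the list with $\mu_j=0$. Expanding the element of $V^\perp$ in the spanning vectors above gives (3.3). ∎

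**Remark 3.2.** The statement of [6, Theorem 3.6] also requires that the numbers $\lambda_{js},\mu_j$ be not all zero. There are three cases.

- If $\nabla c(x^0)\ne0$, this is automatic from (3.3).
- If $\nabla c(x^0)=0$ and the Slater condition fails, Lemma 3.1 with $\varphi=f$ gives (3.2) with $\lambda_0=0$, and hence a nonzero solution of (3.3).
- If $\nabla c(x^0)=0$ and the Slater condition holds, then $x^0$ is optimal but the requirement cannot be met. Here all $m_j=0$, and multiplying (3.3) by $\bar x-x^0$, for a Slater point $\bar x$, forces all $\mu_j=0$. An example is $c(x)=x^2$, $f(x,t)=x$, $x^0=0$.

So we obtain the printed statement in every case in which it is true.

**Example 3.1** (from [6]). Let $T=[-1,2]$ and

$$
c(x)=-4x_1+x_2+3x_3+\tfrac12\|x\|^2,\qquad f(x,t)=-t^2x_1+tx_2+x_3\sin t.
$$

Every feasible $f(x,\cdot)$ has an interior maximum equal to zero at $t=0$, and $\bar x=(1,0,0)$ gives $f(\bar x,t)=-t^2$. Hence $w(t)=t^2$, $E=\{x:x_2+x_3=0\}$, and on $E$

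$$
g(x,t)=-x_1+x_2\,\frac{t-\sin t}{t^2},\qquad g(x,0)=-x_1.
$$

At $x^0=(4,1,-1)$ we have $g(x^0,\cdot)<0$, and $\nabla c(x^0)=(0,2,2)$ is orthogonal to $E$. So $x^0$ is optimal.

## 4 Comparison with Earlier Work

The notion of immobility order and the original forms of Theorems 2.1 and 3.2–3.4 are due to the authors of [6, 9]. The derivation in [6] rests on the implicit criterion of [9], which is developed there together with an algorithm for the immobility orders. Each explicit condition then requires a further theorem about the finite program. The table shows what takes the place of these ingredients here.

| Result in [6] | Derived there from | Derived here from |
|---|---|---|
| Theorem 2.1 | quoted from [9] | Lemma 2.1 and two convex combinations |
| Theorem 3.1 | implicit criterion and Kuhn–Tucker theorem | one separation |
| Theorem 3.3 | implicit criterion and Arutyunov's theory of abnormal problems [2] | convexity of the ordinary Lagrangian |
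| Theorems 3.4, 3.5 | sufficient conditions for nonlinear programs | one inequality on a feasible segment |
| Theorem 3.6 | implicit criterion | the Slater case, applied to $f/w$ |

The implicit criterion is stated in [6] only for finite active sets. The derivation given there therefore does not directly cover $f(x^0,\cdot)\equiv0$, although [6, Theorem 3.6] allows this case. The proof of Theorem 3.4 treats it with no extra step. Later papers, such as [7, 8], extend the theory to multidimensional index sets, which we do not treat. Our account of [7, 8, 9] relies on their abstracts and on [6], and we claim no priority for the perturbation step in the proof of Theorem 2.1.

Several ideas used above have precedents. Restoring the Slater condition by passing to a smaller face is the facial reduction of Borwein and Wolkowicz [3]. Lemma 2.1 is an explicit reduction of this kind, and averaging feasible points, as in part (c), is a standard device there. Derivatives of the slack function at its zeros were used in linear SIP by Anderson and Lewis [1] and by Goberna, Jornet, Puente and Todorov [4]. Factoring out prescribed zeros is familiar for nonnegative polynomials, and Reehorst [10, Section 9.4] cancels a common root to restore strict feasibility in polynomial matrix programs. The contribution of this paper is the use of the quotient $f/w$ to derive the conditions of [6], together with the direct proofs in Subsection 3.2.

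## 5 Conclusion

For a smooth convex SIP problem on an interval, finite immobility orders are the multiplicities of the zeros of a common polynomial factor of the feasible constraint functions. Cancelling this factor leaves a constraint on $E$ that satisfies the Slater condition. The Implicit Optimality Criterion follows in a few lines, and for affine constraints the Explicit Optimality Criterion is the classical multiplier rule for the quotient. The argument does not compute the immobility orders. For that purpose the algorithm of [9] remains useful.
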